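# The Value of Lookahead in Age Minimization with Energy and Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point fuses sensor measurements and forwards updates over a channel with i.i.d. erasures of probability $p\in(0,1)$, using at most a fraction $E$ of the slots. The number of measurements per slot is i.i.d., and an update is allowed only if this number meets a requirement that is nondecreasing in the age. We ask by what factor the optimal average age can fall when these numbers are known exactly, $\ell$ slots ahead. For a constant requirement, the factor is at most $5/4$. Over all nondecreasing requirements and all measurement distributions, we determine the worst-case factor for unlimited lookahead exactly. It is $E\,p^{-(1-E)/((1-p)E)}$ when the exponent is an integer, with an explicit interpolation otherwise. For finite $\ell$, we give a formula and a low-complexity policy that match the optimal age of every instance within a factor $\exp(O_p(\sqrt{\ell\ln 2\ell}))$. It follows that, to first order in the exponent, each slot of lookahead multiplies the worst-case gain by Specht's ratio, until the unlimited-lookahead value is reached.

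## I. Introduction

The age of information [1] measures how long ago the receiver's newest update was generated. A transmitter with limited energy must let the age grow between updates. If older information may be replaced only by better samples, this waiting carries a risk: after a run of bad luck, almost no sample is good enough. This paper studies how much of that risk advance information can remove.

### A. Problem and Applications

We use the model of Yao, Wang and Shroff [2]. An access point collects a random number of measurements in each slot, and may transmit only if that number reaches an age-dependent level. They show that the best causal policy mixes two age thresholds.

One source of randomness named in [2] is the sleep-wake schedules of the sensors. Such schedules can be known in advance, for example when nodes share the seeds of their pseudo-random wake-up sequences [3]. If this is the only source of missing measurements, the access point knows how many it will hold in coming slots. It still does not know which of its own transmissions will be erased. What is this knowledge worth, and how far ahead must it reach?

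### B. Related Works

Bastopcu and Ulukus [4] studied age-dependent distortion constraints in a deterministic model, and [2] treats random measurements and an energy budget without lookahead. We know of no earlier comparison of causal and anticipating schedulers under such constraints. Table I lists the closest comparisons in other models.

**Table I: Related Works**

| Ref. | Setting | Value of future information |
|---|---|---|
| [5] | Age plus transmission cost, Poisson arrivals | Bounded factor |
| [6] | Multi-user age scheduling | Prediction windows evaluated numerically |
| [7] | Queue admission under a budget | Logarithmic gain from a logarithmic window in heavy traffic |
| [8], [9] | Finite-horizon decision processes | Worst-case ratios for reward lookahead; exponential examples for transition lookahead |
| [10] | Selection with uncertain acceptance | Factor 2 from knowing the values but not the acceptances |

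Our first theorem is a prophet inequality in the sense of Krengel and Sucheston [11], with a partially informed benchmark like that of [10]. The question of how long a window is needed follows [7]. The analysis uses the distinction between annealed and quenched averages, familiar from disordered systems. It also uses Specht's ratio [12] and Page's cumulative-sum test [13].

### C. Key Contributions

All results assume i.i.d. measurement counts, independent i.i.d. erasures, exact forecasts and a nondecreasing requirement.

- We find the exact worst-case gain from unlimited lookahead for every $p\in(0,1)$ and $E\in(0,1]$ (Theorem 1). It is exponential in $1/E$, and it is approached with many independent, identical sensors. For a constant requirement, the gain is at most $5/4$ (Proposition 1).
- For every instance and finite $\ell\ge1$, we determine the optimal age up to a factor that is subexponential in $\ell$ and depends only on $\ell$ and $p$ (Theorem 2). A threshold policy with an alarm attains this accuracy (Algorithm 1).
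- We find the exponent of the worst-case gain from a finite window (Theorem 3). It is linear in $\ell$ up to an explicit window length of order $1/E$, and constant afterwards, to first order.

## II. System Model

Time is slotted, with $t=1,2,\dots$. The access point holds $\Lambda_t\in\{0,\dots,M\}$ measurements in slot $t$, where the $\Lambda_t$ are i.i.d. The channel states $X_t\in\{0,1\}$ are i.i.d., independent of the counts, with $\mathbb P(X_t=0)=p\in(0,1)$. We write
$$\sigma=1-p,\qquad \lambda=\ln(1/p)>\sigma .$$

### A. Age of Information

Let $u_t\in\{0,1\}$ indicate a transmission. A *delivery* occurs if $u_tX_t=1$. The age starts at $\Delta_1=1$. After a delivery $\Delta_{t+1}=1$, and otherwise $\Delta_{t+1}=\Delta_t+1$. A *cycle* runs from a slot of age 1 through the next delivery.

### B. Distortion Requirement and Lookahead

The requirement is a nondecreasing function $D:\{1,2,\dots\}\to\{1,\dots,M\}$. The action $u_t=1$ is admissible only if $\Lambda_t\ge D(\Delta_t)$. Put
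$$F_n=\mathbb P(\Lambda_1\ge D(n)),\qquad B_n=1-\sigma F_n .$$
The sequence $F_n$ is nonincreasing, and we assume $\inf_nF_n>0$. An *instance* consists of $M$, the law of $\Lambda_1$, and $D$.

For $\ell\in\{0,1,\dots,\infty\}$, an *$\ell$-policy* chooses an admissible $u_t$ from $\Lambda_1,\dots,\Lambda_{t+\ell}$, the ages so far, and an independent random seed. The case $\ell=0$ is that of [2].

### C. Optimization Problem

Define
$$\bar A(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\Delta_t,\qquad \bar E(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Eu_t .$$
Given $E\in(0,1]$, a policy is *feasible* if $\bar E(\pi)\le E$. Equivalently, its delivery rate is at most $1/\mu$, where
$$\mu=\frac1{\sigma E}.$$
Let $A_\ell$ be the infimum of $\bar A$ over feasible $\ell$-policies. The worst-case gain from lookahead is
$$G_\ell(p,E)=\sup_{\text{instances}}A_0/A_\ell .$$

## III. Age Distributions and Survival Profiles

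### A. Age Distributions

Fix a policy with finite average age. Any sequence of horizons has a subsequence along which
$$\langle H_t\rangle=\lim\frac1T\sum_{t\le T}\mathbb P(H_t)$$
exists for each of the countably many event sequences used below. We always work along such a subsequence. For $z_n=\langle\Delta_t=n\rangle$, we have
$$z_1\ge z_2\ge\cdots,\qquad \sum_nz_n=1,\qquad \sum_nnz_n\le\bar A,\qquad z_1=\sigma\langle u_t=1\rangle .$$
The second statement follows from Markov's inequality and the third from Fatou's lemma.

Every policy we construct uses all admissible slots above some fixed age. Its age therefore has geometric tails, uniformly in $t$. For such a policy, upper bounds on $\sum nz_n$ and $z_1/\sigma$ along all these subsequences are upper bounds on $\bar A$ and $\bar E$.

### B. Survival Profiles

For a sequence $w$, write $|w|=\sum_nw_n$ and $C(w)=\sum_nnw_n$. For $k\ge1$ and $0\le\ell<\infty$, define
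$$w^{k,\ell}_n=\prod_{i=k}^{n-1}\theta_i,\qquad \theta_i=\begin{cases}p^{F_i},&k\le i<k+\ell,\\ B_i,&i\ge k+\ell.\end{cases}\tag{1}$$
Empty products equal 1.

Let $\pi_k$ transmit at every admissible slot of age at least $k$. Its cycles are i.i.d., and a cycle reaches age $n$ with probability $w_n^{k,0}$. Hence $\bar A(\pi_k)=C(w^{k,0})/|w^{k,0}|$, and $\pi_k$ is feasible if and only if $|w^{k,0}|\ge\mu$. For the zero-wait policy $\pi_1$, write $b=w^{1,0}$ and $A_{\rm zw}=C(b)/|b|$.

**Lemma 1.** *Whenever an admissible action sequence makes a delivery, so does $\pi_1$ on the same sample path. Hence every policy has $z_1\le1/|b|$. Moreover,*
$$A_\infty\ge\max\{A_{\rm zw},(\mu+1)/2\}.$$

*Proof.* By induction, the age under $\pi_1$ is never larger, so its requirement is never stricter. This proves everything except the last bound. For that bound, let $Z$ have law $(z_n)$ and let $U$ be independent and uniform on $[0,1]$. For a feasible policy, $Z-U\ge0$ has density at most $1/\mu$, so its mean is at least $\mu/2$. ∎

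If $\xi$ is Bernoulli with mean $F_i$, then $B_i$ and $p^{F_i}$ are the arithmetic and geometric means of $p^\xi$. Their largest ratio is *Specht's ratio*
$$S=\max_{0\le f\le1}\frac{1-\sigma f}{p^f}=\frac\sigma\lambda\,e^{\lambda/\sigma-1}>1.\tag{2}$$
Differentiation shows that the maximum is attained at $f^\star=1/\sigma-1/\lambda\in(0,1)$.

**Lemma 2.** *Let $1\le\ell<\infty$ and $d=\lceil\lambda\ell/\sigma\rceil\ge\ell$. For every $k\ge1$:*

1. *$w^{k,\ell}\le w^{k,0}\le S^\ell w^{k,\ell}$.*
2. *The ratio $w_n^{k+1,\ell}/w_n^{k,\ell}$ equals 1 for $n\le k$, and lies in $[e^{\sigma F_k},e^{\lambda F_k}]$ for $n>k$.*
3. *$w^{k,0}\le w^{k+d,\ell}$.*

*Proof.* We use $e^{-\lambda F_i}\le B_i\le e^{-\sigma F_i}$. Part 1 follows from this and (2). In part 2, the ratio is $e^{\lambda F_k}$ for $k<n\le k+\ell$, and $e^{\lambda(F_k-F_{k+\ell})}/B_{k+\ell}$ for $n>k+\ell$. Both lie in the stated interval. Part 3 is immediate for $n\le k+d$. For larger $n$, monotonicity of $F$ gives
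$$w_n^{k+d,\ell}/w_n^{k,0}\ge e^{(\sigma d-\lambda\ell)F_{k+d}}\ge1.\qquad∎$$

## IV. The Value of Lookahead

### A. Unlimited Lookahead

Write
$$\frac{1-E}{\sigma E}=\mu-\frac1\sigma=j+\varphi,\qquad j\in\{0,1,\dots\},\quad 0\le\varphi<1,$$
and set
$$\Gamma=E\,p^{-j}\left(1+\frac{\sigma\varphi}{p}\right).$$

**Theorem 1.** *For every $p\in(0,1)$ and $E\in(0,1]$,*
$$G_\infty(p,E)=\Gamma .$$
*Every instance satisfies the stronger bound $A_0\le\Gamma A_{\rm zw}$. For any fixed $q\in(0,1)$, the supremum is approached with $\Lambda_1\sim\mathrm{Bin}(M,1-q)$, $M\to\infty$, and a requirement with two levels.*

The proof is in Appendix A.

**Remark.** For $p=1/2$ and $E=1/4$, we have $\Gamma=16$. For $p=E=0.1$, we have $\Gamma=10^9$. By Lemma 1, the upper bound also holds against a scheduler that knows the erasures and has unlimited energy. Knowledge of the counts alone therefore has the same worst-case value.

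In the extremal instances, the average age is dominated by rare, long outages. An outage almost always begins with an unusually poor stretch of measurements. A scheduler that sees such a stretch coming can use every opportunity in it, and save energy at other times.

### B. Finite Lookahead

Fix $1\le\ell<\infty$. If $|w^{1,\ell}|>\mu$, then $\pi_1$ is feasible and $A_0=A_\ell=A_{\rm zw}$. The next theorem covers all other cases. Put
$$d=\left\lceil\frac{\lambda\ell}\sigma\right\rceil,\quad r=\sqrt{d\ln(72d^4)},\quad \rho=\frac{\lambda r+\ln4}{\sigma},\quad K_\ell=13d^2p^{-(r+\rho+2)}.\tag{3}$$
Thus $\ln K_\ell=O_p(\sqrt{\ell\ln2\ell})$, where the implied constant depends only on $p$.

**Theorem 2.** *Suppose $|w^{1,\ell}|\le\mu$. Let $k_\ell$ be the largest $k$ with $|w^{k,\ell}|\le\mu$, and set*
$$\hat A_\ell=\max\left\{A_{\rm zw},\ \frac{C(w^{k_\ell,\ell})}{\mu}\right\}.$$
*Then*
$$\hat A_\ell/K_\ell\le A_\ell\le K_\ell\hat A_\ell .$$
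*Algorithm 1 is a feasible $\ell$-policy with average age at most $K_\ell\hat A_\ell$.*

Note that $k_\ell\le\mu$, since $|w^{k,\ell}|\ge k$. The lower bound is proved in Section IV-D and the upper bound in Section V.

**Remark.** Up to the factor $K_\ell$, lookahead replaces arithmetic means by geometric means on the $\ell$ ages that follow the threshold. We have not optimized $K_\ell$, and the estimate is meant for long windows.

**Theorem 3.** *Let $\Phi=\min\{\ell\ln S,\ \ln\Gamma\}$. Uniformly in $1\le\ell<\infty$ and $E\in(0,1]$,*
$$\ln G_\ell(p,E)=\Phi+O_p\left(\sqrt{(\Phi+2)\ln(\Phi+2)}\right).$$
*In particular, for fixed $p$ and $x>0$,*
$$\lim_{E\to0}E\ln G_{\lfloor x/E\rfloor}(p,E)=\min\{x\ln S,\ \lambda/\sigma\}.$$

The proof is in Appendix B.

**Remark.** The worst-case exponent saturates at a window of about $\lambda/(\sigma E\ln S)$ slots. For $p=0.1$, we have $S\approx1.857$ and the window is about $4.13/E$. For $p=0.5$, we have $S\approx1.061$ and it is about $23.2/E$.

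### C. Special Case: Constant Distortion

An elementary bound shows that the exponential gain comes from the dependence of the requirement on the age.

**Proposition 1.** *If $D$ is constant, then $A_0\le\frac54A_\infty$.*

*Proof.* Let $g=1/(\sigma F_1)=A_{\rm zw}$. If $\mu\le g$, then $\pi_1$ is feasible. Otherwise, begin each cycle with an independent wait that takes two consecutive integer values and has mean $\mu-g$. Then use every admissible slot.

The cycle length has mean $\mu$ and variance at most $g^2-g+\frac14=x^2$, where $x=g-\frac12\in[0,\mu]$. Therefore
$$A_0\le\frac12+\frac{\mu^2+x^2}{2\mu}\le\frac12+\frac54\max\{x,\mu/2\}.$$
Lemma 1 gives $A_\infty\ge\frac12+\max\{x,\mu/2\}$. ∎

### D. Proof of the Lower Bound in Theorem 2

We use Hoeffding's inequality [14]: a sum of $n$ independent indicators exceeds its mean by more than $r$ with probability at most $e^{-2r^2/n}$, and the same bound holds for the lower tail. Put $\eta=e^{-r^2/d}=1/(72d^4)$.

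Let $\mathcal G_t$ be generated by the seed, $\Lambda_1,\dots,\Lambda_{t+\ell-1}$ and $X_1,\dots,X_{t-1}$. Under any $\ell$-policy, $\Delta_t$ is $\mathcal G_t$-measurable.

**Lemma 3.** *For an $\ell$-policy with finite average age, let $y_m=z_{m-\ell}$ if $m>\ell$, and $y_m=1$ otherwise. For all $n\ge m\ge1$,*
$$z_n\ge p^r\,(z_m-\eta y_m)\,w_n^{m,\ell}.$$

*Proof.* Put $\xi_i=\mathbf 1\{\Lambda_{t+i-m}\ge D(i)\}$ and $I=\{m,\dots,\min(n,m+\ell)-1\}$. The event
$$V_t=\Big\{\sum_{i\in I}(\xi_i-F_i)>r\Big\}$$
belongs to $\mathcal G_t$ and has probability at most $\eta$. If $m>\ell$, then $\{\Delta_t=m\}\subseteq\{\Delta_{t-\ell}=m-\ell\}$, and the latter event is independent of $V_t$. For every $m$ it follows that
$$\langle\Delta_t=m,\ V_t^c\rangle\ge z_m-\eta y_m .$$

Given $\mathcal G_t$, the probability that $\xi_iX_{t+i-m}=0$ for all $m\le i<n$ is
$$\prod_{i\in I}p^{\xi_i}\prod_{i=m+\ell}^{n-1}B_i .$$
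On $V_t^c$, this is at least $p^rw_n^{m,\ell}$. When these failures occur and $\Delta_t=m$, the age reaches $n$ whatever the policy does. ∎

Now take a feasible $\ell$-policy with finite average age $\bar A$. Write $k=k_\ell$ and $w=w^{k,\ell}$. Since $z_n\le1/\mu$ and $|w|\le\mu$,
$$R:=\sum_{n\ge k}z_n\ \ge\ 1-\frac{k-1}\mu\ \ge\ \frac1\mu\sum_{n\ge k}w_n\ \ge\ \frac1\mu.\tag{4}$$
Also $R\ge1/k$, because $\mu\ge k$. Hence $y_k\le\ell R$, both when $k>\ell$ and when $k\le\ell$.

*Case 1: $\sum_{k\le n<k+d}z_n\ge R/2$.* Then $z_k\ge R/(2d)$, so $z_k-\eta y_k\ge R/(4d)$. Lemma 3 gives $z_n\ge p^rw_n/(4d\mu)$ for $n\ge k$. Monotonicity of $z$ extends this to $n<k$. Therefore $C(w)/\mu\le4dp^{-r}\bar A$.

*Case 2: $\sum_{n\ge k+d}z_n>R/2$.* Call an index $m\ge k+d$ *heavy* if
$$8z_m\ge w_{m-d}/\mu+z_{m-\ell}.$$
By (4), the right side sums to at most $2R$ over $m\ge k+d$. The other indices in this range thus carry mass at most $R/4$, and the heavy ones carry more than $R/4$. Let $m$ be the least heavy index. Then $\bar A\ge mR/4$.

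For $n\ge m$, Lemma 3 and Lemma 2(3) give
$$z_n\ge\frac{p^r}{8\mu}\,w_{m-d}\,w_n^{m-d,0}\ge\frac{p^r}{8\mu}\,w_n .$$
The ages $k\le n<m$ contribute at most $mR\le4\bar A$ to $C(w)/\mu$, by (4). The ages $n<k$ contribute at most $\mu/2\le\bar A$, by Lemma 1. Hence $C(w)/\mu\le(5+8p^{-r})\bar A$.

In both cases $C(w)/\mu\le K_\ell\bar A$. Since also $A_{\rm zw}\le\bar A$, the lower bound follows. ∎

## V. Low-Complexity Policy with Lookahead

### A. The Alarm Policy

Keep $k=k_\ell$ and $w=w^{k,\ell}$. Let $\kappa$ be the least integer with $\sum_{i=k+1}^{\kappa-1}F_i\ge\rho$. Put $a=\max\{1,\kappa-d\}$ and $v=w^{\kappa,\ell}$. Lemma 2(2) gives
$$v\le p^{-(\rho+2)}w,\qquad p^rv_n\ge4w_n^{k+1,\ell}\quad(n\ge\kappa).\tag{5}$$

> **Algorithm 1: Alarm policy, for a cycle starting in slot $s$**
>
> 1. Let $\xi_i=\mathbf 1\{\Lambda_{s+i-1}\ge D(i)\}$. Call an interval of ages $I$ *deficient* if $\sum_{i\in I}(F_i-\xi_i)>r$.
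> 2. Let $\tau$ be the first age $\nu\in[a,\kappa-1]$ for which $[a,\nu+\ell]$ contains a deficient interval. If there is none, let $\tau=\kappa$.
> 3. Transmit at age $n$ if and only if $n\ge\tau$ and $\xi_n=1$.

This is an $\ell$-policy. The test needs only the running statistic $Z_i=\max\{0,Z_{i-1}+F_i-\xi_i\}$, started from $Z_{a-1}=0$, which is Page's rule [13]. A direct dynamic program would have $(M+1)^{\ell+1}$ states for each age.

### B. Proof of the Upper Bound in Theorem 2

For every slot $s$, let $T_s$ be the length that a cycle started at $s$ would have. Then $z_n=\langle\Delta_s=1,\ T_s\ge n\rangle$. Consecutive cycles can be dependent, because their windows overlap. We control this first.

*Step 1: dependence between cycles.* Let $V_s$ be events of a common probability $\alpha$, with $V_s$ determined by $(\Lambda_t,X_t)_{t\ge s+a-1}$. We claim that
$$\langle\Delta_s=1,\ V_s\rangle\le3d\,z_1\alpha .\tag{6}$$
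If $a>\ell$, then $V_s$ is independent of $\mathcal G_s$, and (6) follows.

Otherwise $\kappa\le2d$. For $s>\ell$, let $H_s$ be the event that $\Delta_{s-\ell}<\kappa$ or that a delivery occurs in slots $s-\ell,\dots,s-1$. From age $\kappa$ until the next delivery, the policy uses every admissible slot. So $H_s$ is determined by $\mathcal G_{s-\ell}$ and $X_{s-\ell},\dots,X_{s-1}$, and is independent of $V_s$. It contains $\{\Delta_s=1\}$, and
$$\langle H_s\rangle\le(\kappa-1+\ell)z_1\le3dz_1 .$$
This proves (6).

*Step 2: energy.* Let $V_s$ be the event that $|\sum_{i\in I}(\xi_i-F_i)|>r$ for some interval $I\subseteq[a,\kappa+\ell-1]$. There are at most $3d^2$ such intervals, each of length at most $2d$. Thus $\mathbb P(V_s)\le6d^2\eta$, and (6) gives
$$\langle\Delta_s=1,\ V_s\rangle\le z_1/(4d).$$

Outside $V_s$ we have $\tau=\kappa$. Hence $z_n=z_1$ for $n\le a$, and $z_n\ge(1-\frac1{4d})z_1$ for $n\le\kappa$.

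For $n\ge\kappa$, condition on $\mathcal G_s$ and on the counts through slot $s+\kappa+\ell-2$. On $V_s^c$, the conditional probability of $T_s\ge n$ is at least $p^rv_n$. By (5), $z_n\ge3z_1w_n^{k+1,\ell}$. With $x=\sum_{n\ge\kappa}w_n^{k+1,\ell}$, we obtain
$$\frac1{z_1}=\sum_n\frac{z_n}{z_1}\ \ge\ \kappa-1-\frac14+\max\left\{\frac34,\,3x\right\}\ \ge\ \kappa-1+x\ \ge\ |w^{k+1,\ell}|\ >\ \mu .$$
The policy is therefore feasible.

*Step 3: age.* Since $\tau$ depends only on the counts,
$$\mathbb P(T_s\ge n)=\mathbb E\prod_{i=\tau}^{n-1}p^{\xi_i}.$$
The event $\tau=a$ contributes at most $w_n^{a,0}$. This equals $b_n$ if $a=1$, and is at most $v_n$ otherwise, by Lemma 2(3).

If $\tau=\nu>a$, then $[a,\nu+\ell-1]$ contains no deficient interval. The factors with $i<\nu+\ell$ then have product at most $p^{-r}\prod p^{F_i}$. Dropping the indicator of $\tau=\nu$ and averaging the remaining factors bounds this contribution by $p^{-r}w_n^{\nu,\ell}\le p^{-r}v_n$. There are at most $d$ such values of $\nu$, so (6) gives
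$$z_n\le3dz_1\,(b_n+2dp^{-r}v_n).$$
Finally, $z_1\le1/|b|$, $z_1\le1/\mu$ and (5) yield
$$\sum_nnz_n\le3dA_{\rm zw}+6d^2p^{-(r+\rho+2)}\frac{C(w)}\mu\le K_\ell\hat A_\ell.\qquad∎$$

## VI. Conclusion

A distortion requirement that tightens with age can make exact forecasts of i.i.d. measurement counts exponentially valuable, whereas a constant requirement limits their value to $5/4$. The worst-case factor is exactly $\Gamma$ for unlimited lookahead (Theorem 1). For a finite window, an alarm policy is optimal up to a subexponential factor on every instance (Theorem 2), and the worst-case exponent grows at rate $\ln S$ until it saturates (Theorem 3). The exact value of $G_\ell$ for finite $\ell\ge1$ and the effect of forecast errors remain open.

## Appendix A: Proof of Theorem 1

### 1) Upper bound

In each cycle, independently choose a threshold $J\in\{j+1,j+2\}$ with $\mathbb P(J=j+2)=\varphi$. The survival profile is $v=\mathbb E\,w^{J,0}$. Since $B_i\ge p$, we have $|v|\ge\mathbb E[J-1]+1/\sigma=\mu$, so this policy is feasible.

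For $n\ge J$, we have $w_n^{J,0}=b_n/b_J$. For $n<J$, we have $w_n^{J,0}=1\le b_n/b_J\le p^{-(J-n)}$. With $\gamma=\mathbb E[1/b_J]$, it follows that $v\le\gamma b$ and
$$0\le\gamma|b|-|v|\le\mathbb E\sum_{i=1}^{J-1}(p^{-i}-1)=\frac{\mathbb E\,p^{-(J-1)}}\sigma-\mu=\mu(\Gamma-1).$$
Since $\mu\le|v|$, this gives $\gamma|b|\le\Gamma|v|$. Therefore
$$\frac{v_n}{|v|}\le\Gamma\,\frac{b_n}{|b|}\qquad\text{for every }n.$$
Multiplying by $n$ and summing gives $A_0\le\Gamma A_{\rm zw}\le\Gamma A_\infty$.

### 2) A family of instances

Fix $q,f\in(0,1)$ and an integer $n_0\ge0$. Let $\Lambda_1\sim\mathrm{Bin}(M,1-q)$ and $\varepsilon=(1-q)^M$. By the central limit theorem, there are levels $h_M\in\{1,\dots,M\}$ with $f_M:=\mathbb P(\Lambda_1\ge h_M)\to f$. Put $B=1-\sigma f_M$, and let $\delta$ be the largest integer with $B^\delta\ge\varepsilon^{3/2}$. Define
$$D(n)=\begin{cases}1,&n\le n_0,\\ h_M,&n_0<n\le n_0+\delta,\\ M,&n>n_0+\delta,\end{cases}\qquad Y=\frac{B^\delta}{(\sigma\varepsilon)^2}.\tag{7}$$
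As $M\to\infty$, we have $\delta=\Theta(\ln(1/\varepsilon))$ and $Y=\Theta(\varepsilon^{-1/2})$. In the rest of this appendix, $n_0=0$.

### 3) Causal policies

Take a feasible $0$-policy with finite average age $\bar A$. Since $(\Lambda_t,X_t)$ is independent of $\Delta_t$, we have $z_{n+1}\ge B_nz_n$. For $n>\delta$, this implies $\sum_{m\ge n}z_m\ge z_n/(\sigma\varepsilon)$. Applying it twice gives
$$\bar A\ge\sum_{n>\delta}\sum_{m\ge n}z_m\ge\frac1{\sigma\varepsilon}\sum_{n>\delta}z_n\ge\frac{z_{\delta+1}}{(\sigma\varepsilon)^2}.$$
Hence $\sum_{n>\delta}z_n\le\sigma\varepsilon\bar A$. For $n\le\delta$, we also get $z_n\le B^{n-1-\delta}z_{\delta+1}\le B^{n-1}\bar A/Y$. Bounding the first $j+1$ terms of $\sum z_n$ by $1/\mu$ instead, we obtain
$$1\le\frac{j+1}\mu+\frac{\bar A}Y\left(\frac{B^{j+1}}{\sigma f_M}+\sigma\varepsilon Y\right).$$
Since $\varepsilon Y\to0$,
$$\liminf_{M\to\infty}\frac{A_0}{\sigma fY}\ge\left(1-\frac{j+1}\mu\right)(1-\sigma f)^{-(j+1)}.\tag{8}$$

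### 4) A policy with lookahead

Strict convexity gives $p^f<1-\sigma f$. Choose $f'\in(0,f)$ with $p^{f'}<1-\sigma f$, and fix an integer $k>\mu$. Call slot $t$ *good* if $\Lambda_t\ge h_M$. Call slot $s$ *risky* if at most $f'\delta$ of the slots $s,\dots,s+\delta-1$ are good. By Hoeffding's inequality, a slot is risky with probability $o(1)$.

Use threshold 1 in cycles that start at a risky slot, and threshold $k$ in all others. Cycles of the second kind last at least $k$ slots. Thus $z_1\le1/k+o(1)$, and the policy is feasible for large $M$.

We now bound the probability that a cycle starts at $s\ge2$ and reaches age $\delta+1$.

- If $s$ is not risky, at least $f'\delta-k$ transmissions must be erased. This contributes at most $p^{f'\delta-k}=o(B^\delta)$.
- If $s$ is risky, slot $s-1$ must be good with $X_{s-1}=1$, and none of the next $\delta$ slots can be good with $X_t=1$. By independence, this contributes at most $\sigma f_MB^\delta$.

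Hence $z_{\delta+1}\le(\sigma f+o(1))B^\delta$. For $n>\delta$, the event $\{\Delta_t=n\}$ depends only on slots before $t$. So $z_{n+1}=(1-\sigma\varepsilon)z_n$ for these $n$, once $\delta\ge k$. Therefore
$$A_\infty\le\delta+(\sigma f+o(1))B^\delta\left(\frac\delta{\sigma\varepsilon}+\frac1{(\sigma\varepsilon)^2}\right)=(\sigma f+o(1))Y .$$
Combine this with (8) and let $f\to1$. Since $\mu-j-1=\varphi+p/\sigma$,
$$G_\infty\ge\sigma E\left(\varphi+\frac p\sigma\right)p^{-(j+1)}=\Gamma.\qquad∎$$

## Appendix B: Proof of Theorem 3

### 1) Upper bound

Theorem 1 gives $G_\ell\le\Gamma$, which suffices when $\Phi=\ln\Gamma$.

For the other case, we may assume $|w^{1,\ell}|\le\mu$, since otherwise $A_0=A_\ell$. Let $k=k_\ell$. The policy $\pi_{k+1}$ is feasible, because $|w^{k+1,0}|\ge|w^{k+1,\ell}|>\mu$. Lemma 2 and Theorem 2 give
$$A_0\le\frac{C(w^{k+1,0})}\mu\le\frac{S^\ell}p\cdot\frac{C(w^{k,\ell})}\mu\le\frac{S^\ell K_\ell}p\,A_\ell .$$
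This is the required bound when $\Phi=\ell\ln S$.

### 2) Lower bound

Here $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$. The definition of $\Gamma$ gives $\Gamma\asymp p^{-\mu}/\mu$.

Take $f=f^\star$. If $\mu\le1/(\sigma f)$, then $\Phi=O_p(1)$, and $G_\ell\ge1$ suffices. Otherwise use the instances (7) with
$$n_0=\lceil\mu-1/(\sigma f)\rceil-1\ge0 .$$

Fix $k>n_0$ and $\ell$, and let $M\to\infty$. Ages up to $n_0+\delta$ contribute $o(Y)$ to $C(w^{k,\ell})$ and to $C(b)$. Beyond that age, the profiles are geometric with ratio $1-\sigma\varepsilon$. Summing gives
$$|w^{k,0}|\to k-1+\frac1{\sigma f},\qquad C(w^{k,\ell})\sim B^{-(k-n_0-1)}S^{-\ell}Y,\qquad C(b)\sim p^{n_0}Y .$$

Since $n_0+1/(\sigma f)<\mu$, we have $|w^{n_0+1,\ell}|\le|w^{n_0+1,0}|\le\mu$ for large $M$. Thus Theorem 2 applies, and
$$n_0<k_\ell\le\mu\le n_0+1+1/(\sigma f).$$
For large $M$ it follows that
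$$\frac{C(w^{k_\ell,\ell})}\mu\asymp\frac{S^{-\ell}Y}\mu,\qquad A_{\rm zw}\le C(b)\asymp\frac Y{\mu\Gamma}.$$
Hence $\hat A_\ell\lesssim e^{-\Phi}Y/\mu$. The same calculation with $\ell=1$ gives $\hat A_1\gtrsim Y/\mu$. By Theorem 2 and $A_0\ge A_1$,
$$G_\ell\ge\frac{\hat A_1/K_1}{K_\ell\hat A_\ell}\gtrsim\frac{e^\Phi}{K_\ell}.\tag{9}$$

If $\ell\ln S\le\ln\Gamma$, then $\ell=\Phi/\ln S$, and (9) is the required bound. Otherwise apply (9) to $\ell'=\max\{1,\lceil\ln\Gamma/\ln S\rceil\}\le\ell$. This leaves $\Phi$ unchanged, and we have $\ell'=O_p(\Phi+1)$ and $G_\ell\ge G_{\ell'}$.

Finally, the limit in the theorem follows because $E\ln\Gamma\to\lambda/\sigma$ as $E\to0$. ∎
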